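# Low-Rank Linearization of Kernel SVM at a Cost per Example Sublinear in the Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Nyström method turns a kernel support vector machine (SVM) into a linear one with $k$ features, after which a pass over $n$ examples takes order $nk$ operations. We show that this cost is not inherent for Gaussian and polynomial kernels. For any $k$ landmarks we construct a random version of the Nyström feature map. At every input, its mean squared deviation from the Nyström map is at most $\varepsilon$ times the Nyström residual at that input. After setup on the landmarks, its feature matrix and the transpose can be applied to a vector in time $n(k/\varepsilon)^{0.626}+(k/\varepsilon)^2$. We use this map to select, in time $nk^{0.626}+k^{2.373}$, a nearly linear number of landmarks that compete with the optimal rank-$k$ approximation on any data set. We bound its effect on the SVM objective. We also attain the standard fixed-design risk bound of kernel ridge regression in time $ns^{0.626}+s^{2.373}$, given a bound $s$ on the effective dimension. The guarantees hold in expectation, up to additive terms that can be made arbitrarily small at polylogarithmic cost. Times count real arithmetic operations, use fast matrix multiplication, and omit logarithmic factors and factors polynomial in the input dimension and the polynomial degree.**

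***Index Terms*— Fast matrix multiplication, large-scale learning, low-rank approximation, Nyström method, support vector machine (SVM).**

## I. Introduction

The kernel support vector machine (SVM) [1] learns nonlinear classifiers by convex optimization, but its kernel matrix grows quadratically with the sample. Lan *et al.* [2] address this with the low-rank linearized SVM (LLSVM). It picks $k$ landmarks, maps each example to $k$ Nyström features [3], [4], and calls a linear solver. In their experiments these data-dependent features are more accurate than the same number of random Fourier features [5], [6]. The choice of $k$ then determines both accuracy and running time.

Much work has gone into each side of this tradeoff. For accuracy, the number of landmarks needed is governed by the spectrum of the kernel matrix [7]–[9]. For speed, preconditioning reduces the cost per example from quadratic to nearly linear in $k$ [10], while structured transforms and sketches reduce the cost of each feature [6], [11]–[13].

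All of these methods spend at least one operation per feature on each example they process. This looks unavoidable, because the feature matrix has $nk$ entries. Moreover, an algorithm that only reads entries of a positive semidefinite (PSD) matrix must read $\Omega(nk)$ of them to compete with its best rank-$k$ approximation in Frobenius norm [14].

In this paper we show that the accuracy of $k$ landmarks can be had for about $k^{0.626}$ operations per example. First, we construct a fast substitute for the Nyström map of an arbitrary landmark set, including the $k$-means centers used in [2]. Its mean squared error at each input is a small fraction of the residual that the landmarks already leave there (Theorem 1). Second, we use it to select near-optimal landmarks without evaluating an $n\times k$ block of the kernel matrix (Theorem 2). Third, we bound the SVM objective on the new features (Theorem 3) and give a one-pass solver (Corollary 1). Last, for kernel ridge regression we reduce the cost per example from linear in the effective dimension $s$ to $s^{0.626}$, with only logarithmic further dependence on the regularization parameter (Theorem 4).

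The results concern sums of products of low-dimensional kernels. These include polynomial kernels exactly and the Gaussian kernel to any precision. Nothing is assumed about the spectrum or the clustering of the data. To our knowledge, no earlier method with polynomial dependence on the input dimension $d$ attains Nyström accuracy on arbitrary data at a cost per example sublinear in $k$.

The improvement is asymptotic. It uses fast matrix multiplication, processes examples in batches, and has a setup cost of order $k^{2.373}$. It improves on $nk$ when $k$ exceeds a fixed power of $d$ and of the logarithmic factors, and $n$ is well above $k^{1.373}$. We report no experiments.

## II. Linearization and Its Cost

Let $\kappa(\mathbf x,\mathbf x')=\langle\phi(\mathbf x),\phi(\mathbf x')\rangle$ be a kernel on a subset of $\mathbb R^d$, scaled so that $\kappa(\mathbf x,\mathbf x)\le1$. For examples $\mathbf x_1,\dots,\mathbf x_n$, let $\Phi$ have rows $\phi(\mathbf x_i)^\top$ and let $\mathbf K=\Phi\Phi^\top$. With labels $y_i=\pm1$, the SVM has optimal value

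$$\begin{aligned}\mathrm{OPT}(\mathbf K)&=\min_{\mathbf u,b}\ \tfrac12\|\mathbf u\|^2+C\sum_i\big(1-y_i(\langle\mathbf u,\phi(\mathbf x_i)\rangle+b)\big)_+\\&=\max_{0\le\alpha_i\le C,\ \alpha^\top\mathbf y=0}\ \sum_i\alpha_i-\tfrac12(\alpha\odot\mathbf y)^\top\mathbf K(\alpha\odot\mathbf y).\end{aligned}\tag{1}$$

Here $\odot$ is the entrywise product. For matrices, $\|\cdot\|$ is the spectral norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

Let $\mathcal Z$ be a set of at most $k$ landmarks, with feature matrix $\Phi_z$. Write $\mathbf K_{zz}=\Phi_z\Phi_z^\top$, $\mathbf K_{rz}=\Phi\Phi_z^\top$ and $\mathbf k_z(\mathbf x)=\Phi_z\phi(\mathbf x)$. Fix a small diagonal shift $\delta\in(0,1/2]$ and a square matrix $\mathbf M$ with

$$\mathbf M^\top(\mathbf K_{zz}+\delta\mathbf I)\mathbf M=\mathbf I .$$

The *Nyström map*, its feature matrix and its residual matrix are

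$$\mathbf f(\mathbf x)=\mathbf M^\top\mathbf k_z(\mathbf x),\qquad\mathbf F=\mathbf K_{rz}\mathbf M,\qquad\mathbf R=\mathbf K-\mathbf F\mathbf F^\top .$$

LLSVM trains a linear SVM on $\mathbf F$, in the limit $\delta\to0$. Our costs depend on $\delta$ only through $\log(1/\delta)$. The *residual at* $\mathbf x$ is

$$\rho(\mathbf x)=\kappa(\mathbf x,\mathbf x)-\|\mathbf f(\mathbf x)\|^2=\min_{\mathbf c}\ \|\phi(\mathbf x)-\Phi_z^\top\mathbf c\|^2+\delta\|\mathbf c\|^2,\tag{2}$$

and the minimizer is $\mathbf c=\mathbf M\mathbf M^\top\mathbf k_z(\mathbf x)$.

Put $\mathbf B=\mathbf M^\top\Phi_z$ and $\mathbf P=\mathbf B^\top\mathbf B$. Since $\mathbf B\mathbf B^\top\preceq\mathbf I$,

$$0\preceq\mathbf P\preceq\mathbf I,\qquad\operatorname{rank}\mathbf P\le k,\qquad\mathbf f=\mathbf B\phi,\qquad\mathbf R=\Phi(\mathbf I-\mathbf P)\Phi^\top.\tag{3}$$

*Kernels:* We call $\kappa$ a *$(q,m,p)$-kernel* if

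$$\kappa(\mathbf x,\mathbf x')=\sum_{j=1}^q\prod_{l=1}^m\langle\mathbf a_{jl}(\mathbf x),\mathbf a_{jl}(\mathbf x')\rangle,$$

where the vectors $\mathbf a_{jl}(\mathbf x)\in\mathbb R^p$ can be computed in $O(qmp)$ operations in total. We take $\phi=\bigoplus_j\mathbf a_{j1}\otimes\cdots\otimes\mathbf a_{jm}$. The polynomial kernel of degree $m$ has $q=1$ and $p=d+1$. In Sections III–VI, $\kappa$ is a $(q,m,p)$-kernel. Section VII treats the Gaussian kernel.

*Cost model:* Real arithmetic, elementary functions and random draws have unit cost. We fix

$$\beta=0.626,\qquad\omega=2.373$$

and use two published facts.

1. A matrix product whose three dimensions are $r^2,r,r$, in any order, takes $O(r^{2+2\beta})$ operations [15].
2. Multiplication, inversion and Cholesky factorization of $k\times k$ matrices take $O(k^\omega)$ operations [16], [17]. In particular, this suffices to obtain $\mathbf M$ from $\mathbf K_{zz}$.

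The notation $O^*$ hides factors polynomial in $q,m,p$ and in the logarithms of the other parameters.

## III. A Kernel Surrogate That Is Cheap to Apply

An $r$-dimensional random sketch estimates inner products with variance of order $1/r$. We combine two sketches so that their errors multiply, which gives variance of order $1/r^2$. The result can still be applied using only matrices of width about $r$.

*Proposition 1:* For every $N\ge1$ there is a random symmetric operator $\mathbf J$ on the feature space with the following properties.

(a) $\mathbb E\mathbf J=\mathbf I$, and for all fixed $\mathbf a,\mathbf u$,

$$\mathbb E\langle\mathbf a,(\mathbf I-\mathbf J)\mathbf u\rangle^2\le\|\mathbf a\|^2\|\mathbf u\|^2/N.\tag{4}$$

(b) Let $\hat\kappa(\mathbf x,\mathbf x')=\langle\phi(\mathbf x),\mathbf J\phi(\mathbf x')\rangle$. Drawing $\hat\kappa$ and multiplying any $n\times n'$ matrix of its values by a vector takes

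$$O\big(qp\,m^{1+2\beta}(n+n'+m^2N)N^\beta\big)$$

operations.

*Proof:* It suffices to treat $q=1$. For larger $q$, take the direct sum of independent operators. The variances add, and $\sum_j\|\mathbf a_j\|^2\|\mathbf u_j\|^2\le\|\mathbf a\|^2\|\mathbf u\|^2$ for the components of $\mathbf a$ and $\mathbf u$.

*Construction.* Let $r=\lceil3m\sqrt N\rceil$. Starting from the scalars $\mathbf g_0=\mathbf h_m=1$, define

$$\mathbf g_l(\mathbf x)=\Omega_l^\top\big(\mathbf g_{l-1}(\mathbf x)\otimes\mathbf a_l(\mathbf x)\big),\qquad\mathbf h_{l-1}(\mathbf x)=\Omega_l'^\top\big(\mathbf a_l(\mathbf x)\otimes\mathbf h_l(\mathbf x)\big).\tag{5}$$

All $\Omega_l,\Omega_l'$ are independent, with $r$ columns and independent $\mathcal N(0,1/r)$ entries. Thus

$$\mathbf g_l=\mathbf S_l^\top(\mathbf a_1\otimes\cdots\otimes\mathbf a_l),\qquad\mathbf h_l=\mathbf S_l'^\top(\mathbf a_{l+1}\otimes\cdots\otimes\mathbf a_m),$$

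where $\mathbf S_l=(\mathbf S_{l-1}\otimes\mathbf I_p)\Omega_l$ and $\mathbf S'_{l-1}=(\mathbf I_p\otimes\mathbf S'_l)\Omega'_l$.

On the full feature space put $\mathbf L_l=\mathbf S_l\mathbf S_l^\top\otimes\mathbf I$ and $\mathbf Q_l=\mathbf I\otimes\mathbf S'_l\mathbf S_l'^\top$, so that $\mathbf L_0=\mathbf Q_m=\mathbf I$. Define

$$\mathbf J=\sum_{l=1}^m\mathbf L_{l-1}\mathbf Q_l-\sum_{l=1}^{m-1}\mathbf L_l\mathbf Q_l.\tag{6}$$

The two operators in each product act on disjoint tensor factors, so $\mathbf J$ is symmetric. We have

$$\mathbf J=\mathbf Q_1+\sum_{l=1}^{m-1}\mathbf L_l(\mathbf Q_{l+1}-\mathbf Q_l),\qquad\mathbf I=\mathbf Q_1+\sum_{l=1}^{m-1}(\mathbf Q_{l+1}-\mathbf Q_l).$$

Subtracting, and expanding $\mathbf I-\mathbf L_l$ as a telescoping sum, gives

$$\mathbf I-\mathbf J=\sum_{1\le j\le l<m}(\mathbf L_{j-1}-\mathbf L_j)(\mathbf Q_{l+1}-\mathbf Q_l).\tag{7}$$

*Moments.* Let $Y_{jl}=\langle\mathbf a,(\mathbf L_{j-1}-\mathbf L_j)(\mathbf Q_{l+1}-\mathbf Q_l)\mathbf u\rangle$. Since $\mathbb E\Omega\Omega^\top=\mathbf I$, averaging $Y_{jl}$ over either $\Omega_j$ or $\Omega'_{l+1}$ gives zero. Hence $\mathbb E\mathbf J=\mathbf I$. The variable $Y_{j'l'}$ does not involve $\Omega_j$ if $j'<j$, and does not involve $\Omega'_{l+1}$ if $l'>l$. Distinct terms are therefore uncorrelated.

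For a standard Gaussian vector $\gamma$, the variance of $\gamma^\top\mathbf Y\gamma$ is at most $2\|\mathbf Y\|_F^2$. So each matrix $\mathbf D=\mathbf I-\Omega\Omega^\top$ satisfies

$$\mathbb E\langle\mathbf D,\mathbf Y\rangle^2\le(2/r)\|\mathbf Y\|_F^2\quad\text{for every fixed }\mathbf Y.\tag{8}$$

We draw two consequences. First, (8) says that the second-moment matrix of the entries of $\mathbf D$ has norm at most $2/r$. For independent $\mathbf D,\mathbf D'$, the second-moment matrix of $\mathbf D\otimes\mathbf D'$ is, up to reordering, the Kronecker product of the two. Its norm is at most $4/r^2$. Second, taking $\mathbf Y=\mathbf U\mathbf U^\top$ gives

$$\mathbb E\|\Omega^\top\mathbf U\|_F^4\le(1+2/r)\|\mathbf U\|_F^4.\tag{9}$$

Fix $j\le l$. Let $\tilde{\mathbf u}=(\mathbf S_{j-1}\otimes\mathbf I\otimes\mathbf S'_{l+1})^\top\mathbf u$, and define $\tilde{\mathbf a}$ likewise. With $\mathbf D=\mathbf I-\Omega_j\Omega_j^\top$ and $\mathbf D'=\mathbf I-\Omega'_{l+1}\Omega_{l+1}'^\top$,

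$$Y_{jl}=\langle\tilde{\mathbf a},(\mathbf D\otimes\mathbf I\otimes\mathbf D')\tilde{\mathbf u}\rangle=\langle\mathbf D\otimes\mathbf D',\tilde{\mathbf A}\tilde{\mathbf U}^\top\rangle .$$

Here $\tilde{\mathbf A},\tilde{\mathbf U}$ are $\tilde{\mathbf a},\tilde{\mathbf u}$ reshaped so that columns are indexed by tensor factors $j+1,\dots,l$. They are independent of $\mathbf D,\mathbf D'$, so

$$\mathbb EY_{jl}^2\le\frac4{r^2}\,\mathbb E\big[\|\tilde{\mathbf a}\|^2\|\tilde{\mathbf u}\|^2\big].$$

The vector $\tilde{\mathbf u}$ arises from $\mathbf u$ by at most $m$ independent steps of the form in (9). Thus $\mathbb E\|\tilde{\mathbf u}\|^4\le e^{2m/r}\|\mathbf u\|^4\le2\|\mathbf u\|^4$, and the same holds for $\tilde{\mathbf a}$. By Cauchy–Schwarz, $\mathbb EY_{jl}^2\le8\|\mathbf a\|^2\|\mathbf u\|^2/r^2$. There are fewer than $m^2/2$ terms in (7), and $4m^2/r^2\le1/N$. This proves (a).

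*Cost.* By (5) and (6), a matrix of values of $\hat\kappa$ is a signed sum of $2m-1$ matrices $(\mathbf U\mathbf U'^\top)\odot(\mathbf V\mathbf V'^\top)$. Unprimed matrices belong to the $n$ row points, and primed ones to the $n'$ column points. The rows of $\mathbf U,\mathbf U'$ are the vectors $\mathbf g_{l-1}\otimes\mathbf a_l$ or $\mathbf g_l$, and the rows of $\mathbf V,\mathbf V'$ are the vectors $\mathbf h_l$. For any vector $\mathbf c$,

$$\big[(\mathbf U\mathbf U'^\top)\odot(\mathbf V\mathbf V'^\top)\big]\mathbf c=\Big[\big(\mathbf U(\mathbf U'^\top\operatorname{diag}(\mathbf c)\mathbf V')\big)\odot\mathbf V\Big]\mathbf 1.\tag{10}$$

Split the points into blocks of $r^2$, padding with zeros. On each block, (5) and (10) require $O(mp)$ matrix products with dimensions $r^2,r,r$. The total is $O(mp(n+n'+r^2)r^{2\beta})$, which proves (b). □

## IV. Fast Low-Rank Linearization

Proposition 1 alone does not give the accuracy of the Nyström method. The error (4) takes no account of the data, whereas $k$ landmarks can leave a residual far below $1/k$. Increasing $N$ to match that residual would remove the saving.

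We instead correct the error at the landmarks. To evaluate a function, we apply one surrogate and compute exactly the mistake it makes on $\mathcal Z$. We interpolate that mistake and evaluate the interpolant with a new surrogate, and so on. The landmarks see only $k$ directions of the mistake, so the interpolants shrink geometrically once $N\ge2k$. What they do not see affects an input only through its residual.

**Algorithm 1** Fast Nyström Map

*Input:* at most $k$ landmarks $\mathcal Z$; $\varepsilon\in(0,1]$; $\delta\in(0,1/2]$.

1. Compute $\mathbf K_{zz}$ and $\mathbf M$. Set $N=2k/\varepsilon$ and $t=\lceil\log_2(1/\delta)\rceil$.
2. Draw independent surrogates $\hat\kappa^{(1)},\dots,\hat\kappa^{(t)}$ from Proposition 1.
3. Define, without forming the matrices,

$$\mathbf T_i=\mathbf M^\top\big(\mathbf K_{zz}-\hat{\mathbf K}^{(i)}_{zz}\big)\mathbf M,\qquad\hat{\mathbf F}=\sum_{i=1}^t\hat{\mathbf K}^{(i)}_{rz}\,\mathbf M\,\mathbf T_{i-1}\cdots\mathbf T_1.\tag{11}$$

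*Output:* procedures for $\mathbf w\mapsto\hat{\mathbf F}\mathbf w$ and $\mathbf v\mapsto\hat{\mathbf F}^\top\mathbf v$.

A row of $\hat{\mathbf F}$ does not depend on the other examples. Thus (11) defines a feature map $\hat{\mathbf f}(\mathbf x)$ on the whole input domain. The same draw is used for training and prediction.

*Theorem 1:* Let $\kappa$ be a $(q,m,p)$-kernel and let $\mathcal Z$ be any set of at most $k$ landmarks. For any $n$ fixed inputs, $\mathbb E\hat{\mathbf F}=\mathbf F$, and for all fixed $\mathbf v,\mathbf w$,

$$\mathbb E\big(\mathbf v^\top(\hat{\mathbf F}-\mathbf F)\mathbf w\big)^2\le\frac\varepsilon k\,\|\mathbf w\|^2\ \mathbf v^\top(\mathbf R+\delta\mathbf K)\mathbf v.\tag{12}$$

In particular, for every input $\mathbf x$,

$$\mathbb E\|\hat{\mathbf f}(\mathbf x)-\mathbf f(\mathbf x)\|^2\le\varepsilon\big(\rho(\mathbf x)+\delta\big),\tag{13}$$

$$\mathbb E\langle\mathbf w,\hat{\mathbf f}(\mathbf x)-\mathbf f(\mathbf x)\rangle^2\le\frac\varepsilon k\|\mathbf w\|^2\big(\rho(\mathbf x)+\delta\big),\tag{14}$$

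and

$$\mathbf F\mathbf F^\top\preceq\mathbb E\hat{\mathbf F}\hat{\mathbf F}^\top\preceq(1+\delta)\mathbf K.\tag{15}$$

Step 1 takes $O^*(k^\omega)$ operations. After it, each product with $\hat{\mathbf F}$ or $\hat{\mathbf F}^\top$ takes

$$O\Big(\log\tfrac1\delta\,\Big[qp\,m^{1+2\beta}\big(n+m^2k/\varepsilon\big)(k/\varepsilon)^\beta+k^2\Big]\Big)=O^*\big(n(k/\varepsilon)^\beta+(k/\varepsilon)^2\big)\tag{16}$$

operations.

*Proof:* Let $\mathbf J_i$ be the operator of the $i$th surrogate, and put $\mathbf X_i=\mathbf I-\mathbf J_i$. Then $\mathbf T_i=\mathbf B\mathbf X_i\mathbf B^\top$. Define $\mathbf u_i=\mathbf B^\top\mathbf T_i\cdots\mathbf T_1\mathbf w$. We have $\|\mathbf u_0\|\le\|\mathbf w\|$ and

$$\mathbf u_i=\mathbf P\mathbf X_i\mathbf u_{i-1},\qquad\mathbf F\mathbf w=\Phi\mathbf u_0,\qquad\hat{\mathbf F}\mathbf w=\Phi\sum_{i=1}^t\mathbf J_i\mathbf u_{i-1}.$$

The vector $\mathbf u_{i-1}$ is independent of $\mathbf X_i$. Apply (4) with $\mathbf a$ running through an orthonormal basis of the range of $\mathbf P$. By (3),

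$$\mathbb E\|\mathbf u_i\|^2\le\frac kN\,\mathbb E\|\mathbf u_{i-1}\|^2,\qquad\text{so}\qquad\mathbb E\|\mathbf u_i\|^2\le2^{-i}\|\mathbf w\|^2.\tag{17}$$

For $i<t$ write $\mathbf J_i\mathbf u_{i-1}=\mathbf u_{i-1}-\mathbf u_i-(\mathbf I-\mathbf P)\mathbf X_i\mathbf u_{i-1}$. For $i=t$ write $\mathbf J_t\mathbf u_{t-1}=\mathbf u_{t-1}-\mathbf X_t\mathbf u_{t-1}$. Sum over $i$ and put $\mathbf a=\Phi^\top\mathbf v$. This gives

$$\mathbf v^\top(\mathbf F-\hat{\mathbf F})\mathbf w=\sum_{i<t}\langle(\mathbf I-\mathbf P)\mathbf a,\mathbf X_i\mathbf u_{i-1}\rangle+\langle\mathbf a,\mathbf X_t\mathbf u_{t-1}\rangle .$$

The terms on the right are martingale differences. Their sum has mean zero, so $\mathbb E\hat{\mathbf F}=\mathbf F$. By (4) and (17), its second moment is at most

$$\frac{2\|\mathbf w\|^2}N\Big(\|(\mathbf I-\mathbf P)\mathbf a\|^2+2^{-t}\|\mathbf a\|^2\Big).$$

Now $\|(\mathbf I-\mathbf P)\mathbf a\|^2\le\langle\mathbf a,(\mathbf I-\mathbf P)\mathbf a\rangle=\mathbf v^\top\mathbf R\mathbf v$ and $\|\mathbf a\|^2=\mathbf v^\top\mathbf K\mathbf v$. This proves (12).

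The case $n=1$ gives (14). Summing (14) over the coordinate vectors $\mathbf w$ gives (13). Summing (12) in the same way gives

$$0\preceq\mathbb E\hat{\mathbf F}\hat{\mathbf F}^\top-\mathbf F\mathbf F^\top\preceq\varepsilon(\mathbf R+\delta\mathbf K),$$

and (15) follows because $\varepsilon\le1$.

To compute $\hat{\mathbf F}\mathbf w$, generate the vectors $\mathbf T_i\cdots\mathbf T_1\mathbf w$ in order. To compute $\hat{\mathbf F}^\top\mathbf v$, use Horner's rule. Either task needs $O(t)$ dense matrix–vector products of size at most $k$ and $O(t)$ products from Proposition 1(b). This gives (16). □

The Nyström step itself can change the value of a unit-norm function at $\mathbf x$ by as much as $\sqrt{\rho(\mathbf x)}$ in the limit $\delta\to0$. By (14), the further change caused by Algorithm 1 is smaller than this by a factor $\sqrt{\varepsilon/k}$ in root mean square. No condition number of $\mathbf K_{zz}$ appears.

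## V. Selecting the Landmarks

Landmarks can be chosen cheaply from a subsample, as in [2]. To compete with the best rank-$k$ map on every data set, however, one must find the examples that the current landmarks represent poorly. The adaptive sampling of Deshpande *et al.* [18] does this by sampling in proportion to the residuals. Because (13) is a relative bound, it lets us estimate all the residuals quickly.

*Lemma 1:* Given at most $k$ landmarks, $n$ inputs and a failure probability $\eta$, one can compute in time $O^*(nk^\beta+k^\omega)$ numbers $\pi_i$ such that, with probability at least $1-\eta$,

$$\tfrac15\big(\rho(\mathbf x_i)+\delta\big)\le\pi_i\le3\big(\rho(\mathbf x_i)+\delta\big)\quad\text{for all }i.\tag{18}$$

*Proof:* We interpolate a random function and measure the interpolation error. For $q=1$, draw $\mathbf S_m$ as in (5) with $r=3m$, and put $\xi=\mathbf S_m\gamma$ for a standard Gaussian vector $\gamma$. Then $\mathbb E\xi\xi^\top=\mathbf I$, and by (9),

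$$\mathbb E\langle\xi,\mathbf a\rangle^4=3\,\mathbb E\|\mathbf S_m^\top\mathbf a\|^4\le6\|\mathbf a\|^4 .$$

For $q>1$, concatenate independent copies. The inequality $\mathbb EY^4\le6(\mathbb EY^2)^2$ is preserved under sums of independent centered variables, so it still holds. Each value $\langle\xi,\phi(\mathbf x)\rangle$ costs $O^*(1)$.

Let $\gamma'$ be another standard Gaussian vector and put $\mathbf w=\mathbf M^\top(\Phi_z\xi+\sqrt\delta\gamma')$. Then $\mathbb E\mathbf w\mathbf w^\top=\mathbf I$. Fix $\mathbf x$, write $\rho=\rho(\mathbf x)$, and let $\mathbf c$ be the minimizer in (2). The variable

$$Y=\langle\xi,\phi(\mathbf x)\rangle-\langle\mathbf w,\mathbf f(\mathbf x)\rangle=\langle\xi,\phi(\mathbf x)-\Phi_z^\top\mathbf c\rangle-\sqrt\delta\langle\gamma',\mathbf c\rangle$$

has $\mathbb EY^2=\rho$ and $\mathbb EY^4\le6\rho^2$.

Define $\hat Y$ in the same way, using an independent map $\hat{\mathbf f}$ with $\varepsilon=1/160$ in place of $\mathbf f$. One product with $\hat{\mathbf F}$ gives $\hat Y$ at all $n$ inputs. By (13), $\mathbb E(\hat Y-Y)^2\le(\rho+\delta)/160$.

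Take 200 independent repetitions, and denote their averages by a bar. Chebyshev's and Markov's inequalities show that, with probability at least $0.8$,

$$\rho/2\le\overline{Y^2}\le3\rho/2\qquad\text{and}\qquad\overline{(\hat Y-Y)^2}\le(\rho+\delta)/16 .$$

On this event the triangle inequality places $\big((\overline{\hat Y^2}+\delta)/(\rho+\delta)\big)^{1/2}$ between $\sqrt{1/2}-1/4$ and $\sqrt{3/2}+1/4$. So $\overline{\hat Y^2}+\delta$ lies in the interval (18). Let $\pi_i$ be the median of $O(\log(n/\eta))$ independent such estimates. Hoeffding's inequality and a union bound finish the proof. □

**Algorithm 2** Landmark Selection

*Input:* $n$ examples; target rank $k\le n$; $\varepsilon\in(0,1]$; $\delta\in(0,1/2]$.

A *round of size* $b$ applies Lemma 1 with $\eta=\varepsilon/(8k)$. It then draws $b$ independent indices outside $\mathcal Z$, with probabilities proportional to $\pi_i$, and adds them to $\mathcal Z$. It does nothing if no index remains.

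1. Start with $\mathcal Z=\emptyset$.
2. Perform $\lceil\log_2(2/\delta)\rceil$ rounds of size $\lceil60k/\varepsilon\rceil$.
3. Perform one round of size $\lceil8(60k+1)\ln(8nk)\rceil$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf K$. The optimal rank-$k$ map has trace error $\tau_k=\sum_{i>k}\lambda_i$.

*Theorem 2:* For a $(q,m,p)$-kernel and any data set, Algorithm 2 runs in time $O^*(n(k/\varepsilon)^\beta+(k/\varepsilon)^\omega)$. It selects $O((k/\varepsilon)\log(1/\delta)+k\log(2n))$ landmarks, and

$$\mathbb E\operatorname{tr}\mathbf R\le(1+\varepsilon)\tau_k+4n\delta,\qquad\mathbb E\|\mathbf R\|\le\frac{\tau_k+4n\delta}k.\tag{19}$$

*Proof:* The size and time bounds follow from the description and Lemma 1.

Let $\mathbf A=(\mathbf K+\delta\mathbf I)^{1/2}$. Subtract from each row its projection onto the span of the rows indexed by $\mathcal Z$. Call the result $\mathbf E$, its rows $\mathbf E_i$, and put $e=\|\mathbf E\|_F^2$. Adding landmarks never increases $e$.

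By the Schur complement formula, $\mathbf E\mathbf E^\top$ equals $\mathbf R+\delta\mathbf I$ on the indices outside $\mathcal Z$ and vanishes elsewhere. On $\mathcal Z$ we have $\mathbf R_{zz}=\delta\mathbf K_{zz}(\mathbf K_{zz}+\delta\mathbf I)^{-1}\preceq\delta\mathbf I$. The norm of a PSD matrix is at most the sum of the norms of its two diagonal blocks. Hence

$$\operatorname{tr}\mathbf R\le e+n\delta,\qquad\|\mathbf R\|\le\|\mathbf E\|^2+\delta.\tag{20}$$

When (18) holds, the sampling probabilities satisfy $p_i\ge\|\mathbf E_i\|^2/(15e)$.

*Rounds of step 2.* We repeat the argument of [18] with these approximate probabilities. Let $\mathbf v_1,\dots,\mathbf v_k$ be top orthonormal eigenvectors of $\mathbf A$, and let $i_1,\dots,i_b$ be the sampled indices. The vectors

$$\mathbf z_j=(\mathbf A-\mathbf E)^\top\mathbf v_j+\frac1b\sum_{l=1}^b\frac{(\mathbf v_j)_{i_l}}{p_{i_l}}\mathbf E_{i_l}$$

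lie in the enlarged span. They have mean $\mathbf A^\top\mathbf v_j$ and mean squared deviation at most $15e/b$. By orthogonality,

$$e_{\rm new}\le\Big\|\mathbf A-\sum_{j\le k}\mathbf v_j\mathbf z_j^\top\Big\|_F^2\le\tau_k+n\delta+\sum_{j\le k}\|\mathbf z_j-\mathbf A^\top\mathbf v_j\|^2 .$$

We have $15k/b\le\varepsilon/4$, and (18) fails with probability at most $\varepsilon/4$. Therefore

$$\mathbb E[e_{\rm new}\mid\mathcal Z]\le\tau_k+n\delta+\varepsilon e/2 .$$

Initially $e\le2n$. Iterating shows that after step 2,

$$\mathbb Ee\le(1+\varepsilon)(\tau_k+n\delta)+n\delta\le(1+\varepsilon)\tau_k+3n\delta.\tag{21}$$

With (20), this proves the trace bound.

*Round of step 3.* We use the matrix Chernoff bound [19]. If $b$ independent $n\times n$ PSD matrices have mean $\mathbf I$ and norm at most $L$, then their average is $\succeq\mathbf I/2$ except with probability $n\exp(-b/(8L))$.

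Assume $e>0$ and (18). Put $\Sigma=\mathbf E^\top\mathbf E$ and $\theta=e/(4k)$. For a sampled index $i$, the matrix

$$(\Sigma+\theta\mathbf I)^{-1/2}\big(\mathbf E_i\mathbf E_i^\top/p_i+\theta\mathbf I\big)(\Sigma+\theta\mathbf I)^{-1/2}$$

has mean $\mathbf I$ and norm at most $60k+1$. So, except with probability $1/(8k)$, every unit vector $\mathbf v$ orthogonal to the sampled rows satisfies $\theta\ge(\mathbf v^\top\Sigma\mathbf v+\theta)/2$. This gives $\|\mathbf E_{\rm new}\|^2\le\theta$.

Including the failure of (18), the exceptional probability is at most $1/(4k)$. In that case $\|\mathbf E_{\rm new}\|^2\le e$. Thus $\mathbb E[\|\mathbf E_{\rm new}\|^2\mid\mathcal Z]\le e/(2k)$. Combine this with (20), (21) and $k\le n$. □

## VI. Training on the Fast Map

The bounds of Theorem 1 hold for each fixed weight vector, whereas a learned vector depends on the random map. This causes no difficulty. We compare the learned predictor with a fixed competitor, and we use $\hat{\mathbf f}$ for prediction as well as training.

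### A. Hinge Loss

*Theorem 3:* In the setting of Theorem 1, let $\mathbf w_F$ be the optimal weight vector of the linear SVM on $\mathbf F$. Then

$$(1-\delta)\,\mathrm{OPT}(\mathbf K)\le\mathbb E\,\mathrm{OPT}(\hat{\mathbf F}\hat{\mathbf F}^\top)\le\mathrm{OPT}(\mathbf F\mathbf F^\top)+C\|\mathbf w_F\|\sqrt{\frac{\varepsilon n(\operatorname{tr}\mathbf R+n\delta)}k}.\tag{22}$$

Suppose instead that the landmarks come from Algorithm 2 with target rank $k$, and that Algorithm 1 is run with $\max(k,|\mathcal Z|)$ in place of $k$. If $\mathbf u^*$ is the optimal weight vector in (1), then

$$\mathbb E\,\mathrm{OPT}(\hat{\mathbf F}\hat{\mathbf F}^\top)\le\mathrm{OPT}(\mathbf K)+3C\|\mathbf u^*\|\sqrt{\frac{n(\tau_k+4n\delta)}k}.\tag{23}$$

*Proof:* The dual feasible set in (1) does not depend on the kernel. Evaluate the dual objective for $\hat{\mathbf F}\hat{\mathbf F}^\top$ at a dual optimum for $\mathbf K$. By (15), its mean is at least $\mathrm{OPT}(\mathbf K)-\delta\|\mathbf u^*\|^2/2$. Since $\|\mathbf u^*\|^2/2\le\mathrm{OPT}(\mathbf K)$, the lower bound follows.

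For any fixed $\mathbf w$, (14) and Cauchy–Schwarz give

$$\mathbb E\|(\hat{\mathbf F}-\mathbf F)\mathbf w\|_1\le\|\mathbf w\|\sqrt{\varepsilon n(\operatorname{tr}\mathbf R+n\delta)/k}.\tag{24}$$

The hinge loss is 1-Lipschitz. Using $\mathbf w_F$ and its bias as a feasible solution therefore proves the upper bound in (22).

For any $\mathbf u$, the vector $\mathbf w=\mathbf B\mathbf u$ satisfies, by (3),

$$\|\mathbf w\|\le\|\mathbf u\|,\qquad\|\mathbf F\mathbf w-\Phi\mathbf u\|^2=\|\Phi(\mathbf I-\mathbf P)\mathbf u\|^2\le\|\mathbf R\|\,\|\mathbf u\|^2.\tag{25}$$

Use $\mathbf B\mathbf u^*$ and the optimal bias of (1) as a feasible solution. Given the landmarks, (24) and (25) bound its expected excess objective by

$$C\|\mathbf u^*\|\sqrt n\,\Big(\|\mathbf R\|^{1/2}+\big((\operatorname{tr}\mathbf R+n\delta)/k\big)^{1/2}\Big).$$

Jensen's inequality, (19) and $1+\sqrt2<3$ give (23). □

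For the exact rank-$k$ eigenvector map, the same argument gives the gap $C\|\mathbf u^*\|\sqrt{n\lambda_{k+1}}$. Thus (23) replaces $\lambda_{k+1}$ by $\tau_k/k$, as is usual for near-optimal Nyström methods [8]. The two quantities have the same order when $\lambda_i\asymp ni^{-a}$ with $a>1$ and $k\le n/2$.

A subgradient of the primal objective, or a gradient of the dual, needs one product with $\hat{\mathbf F}$ and one with its transpose. Each such evaluation therefore has cost (16). The saving also extends to a single pass of minibatch training.

*Corollary 1:* In the setting of Theorem 1, take $\varepsilon=1$. Let examples be drawn independently from any distribution on the labeled input domain, and fix $\mathbf w^\circ$ with $\|\mathbf w^\circ\|\le D$. Given $D$, one pass over $n$ examples, in time $O^*(nk^\beta+\sqrt n\,k^2+k^\omega)$, returns $\hat{\mathbf w}$ with the following property. With probability at least $0.9$ over the map,

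$$\mathbb E\big(1-y\langle\hat{\mathbf w},\hat{\mathbf f}(\mathbf x)\rangle\big)_+\le\mathbb E\big(1-y\langle\mathbf w^\circ,\mathbf f(\mathbf x)\rangle\big)_++5D\sqrt{\frac{\mathbb E\rho(\mathbf x)+\delta}k}+O\Big(\frac D{\sqrt n}\Big).$$

The expectations are over the training sample and a new example.

*Proof:* Apply Markov's inequality to (15) and (14). With probability at least $0.9$, the map satisfies both $\mathbb E_{\mathbf x}\|\hat{\mathbf f}\|^2\le40$ and

$$\mathbb E_{\mathbf x}\langle\mathbf w^\circ,\hat{\mathbf f}-\mathbf f\rangle^2\le25D^2(\mathbb E\rho+\delta)/k .$$

Fix such a map. The second inequality accounts for the middle term of the claim.

Replace the hinge by its Moreau envelope with parameter $h=D/\sqrt n$. This changes the loss by at most $h/2$. The gradient of the resulting risk is $L$-Lipschitz with $L=40/h$. A minibatch of size $b$ estimates that gradient without bias and with variance at most $V=40/b$.

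For such a convex problem on a ball of radius $D$, accelerated stochastic approximation [20] has expected error $O(LD^2/T^2+D\sqrt{V/T})$ after $T$ steps. Take $T=b=\lfloor\sqrt n\rfloor$. The error is $O(D/\sqrt n)$, and each step costs two products (16) on $b$ rows. □

### B. Squared Loss

For $\lambda>0$, the effective dimension is $s_\lambda(\mathbf K)=\operatorname{tr}\mathbf K(\mathbf K+\lambda\mathbf I)^{-1}$. Consider the fixed-design model

$$\mathbf y=\Phi\mathbf u+\nu,\qquad\mathbb E\nu=0,\qquad\mathbb E\nu\nu^\top\preceq\sigma^2\mathbf I .$$

The standard bound on the mean squared error of exact kernel ridge regression is $(\lambda\|\mathbf u\|^2+\sigma^2s_\lambda(\mathbf K))/n$.

*Theorem 4:* Let $\kappa$ be a $(q,m,p)$-kernel. Suppose we are given $s\ge\max(1,s_\lambda(\mathbf K))$ and $\varepsilon\in(0,1]$ with $k=\lceil2s/\varepsilon\rceil\le n$. Algorithms 2 and 1 produce a map for which the minimizer $\hat{\mathbf w}$ of $\|\hat{\mathbf F}\mathbf w-\mathbf y\|^2+\lambda\|\mathbf w\|^2$ satisfies

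$$\frac1n\mathbb E\|\hat{\mathbf F}\hat{\mathbf w}-\Phi\mathbf u\|^2\le(1+12\varepsilon)\frac{\lambda\|\mathbf u\|^2+\sigma^2s_\lambda(\mathbf K)}n.\tag{26}$$

With probability at least $0.9$, the map can be built and $\hat{\mathbf w}$ computed to any prescribed relative accuracy in time

$$O^*\big(n(s/\varepsilon)^\beta+(s/\varepsilon)^\omega\big).$$

The accuracy and $\lambda$ enter the hidden factors only through their logarithms.

*Proof:* Take $\delta=\min(\varepsilon/2,\varepsilon\lambda/n)$. Run both algorithms as for (23), with their accuracy parameters equal to 1. Neither algorithm reads $\mathbf y$, so the error splits into bias and variance.

*Bias.* The squared bias is the squared training residual of the ridge fit to $\Phi\mathbf u$. It is at most $\|\hat{\mathbf F}\mathbf w-\Phi\mathbf u\|^2+\lambda\|\mathbf w\|^2$ for every $\mathbf w$. Choose $\mathbf w=\mathbf B\mathbf u$. By unbiasedness, (14), (25) and (19), its expectation is at most

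$$\Big(\lambda+\mathbb E\|\mathbf R\|+\frac{\mathbb E\operatorname{tr}\mathbf R+n\delta}k\Big)\|\mathbf u\|^2\le\Big(\lambda+\frac{3\tau_k+9n\delta}k\Big)\|\mathbf u\|^2 .$$

Since $k\ge2s$, we have $\lambda_i\le\lambda$ for $i>k$. Hence $\tau_k\le2\lambda s\le\varepsilon\lambda k$, and the last display is at most $(1+12\varepsilon)\lambda\|\mathbf u\|^2$.

*Variance.* This is at most $\sigma^2s_\lambda(\hat{\mathbf F}\hat{\mathbf F}^\top)$. The function $s_\lambda$ is concave and increasing on PSD matrices. By (15), the expected variance is at most $\sigma^2s_\lambda((1+\delta)\mathbf K)\le(1+\delta)\sigma^2s_\lambda(\mathbf K)$. This proves (26).

*Solver.* We build a preconditioner by the standard method of halving the regularization [21]. Put $\mathbf H_\mu=\hat{\mathbf F}^\top\hat{\mathbf F}+\mu\mathbf I$. By (15), $\|\hat{\mathbf F}\|_F^2\le150n$ with probability at least $0.99$. In that case $\mu\mathbf I$ approximates $\mathbf H_\mu$ within a factor 2 in the PSD order whenever $\mu\ge150n$.

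Suppose $\tilde{\mathbf H}$ approximates $\mathbf H_{2\mu}$ within a factor 2, and hence $\mathbf H_\mu$ within a factor 4. Multiply $\hat{\mathbf F}$ by logarithmically many Gaussian vectors with covariance $\tilde{\mathbf H}^{-1}$. With high probability, the mean squares of the outputs give constant-factor estimates of all the leverage scores $\hat{\mathbf f}(\mathbf x_i)^\top\mathbf H_\mu^{-1}\hat{\mathbf f}(\mathbf x_i)$. These scores sum to at most $|\mathcal Z|=O^*(k)$.

Sampling and rescaling rows according to such estimates, with logarithmic oversampling, gives a factor-2 approximation of $\mathbf H_\mu$ with high probability [22]. Only $O^*(k)$ rows are selected. They can be formed explicitly from (5), (6) and (11) in time $O^*(k^\omega)$.

After logarithmically many halvings we have a factor-2 preconditioner for $\mathbf H_\lambda$. Preconditioned conjugate gradients then gains a constant number of bits per iteration. Each iteration costs two products (16) and $O^*(k^2)$ further operations. □

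For example, let $\lambda_i\le ni^{-a}$ with $a>1$. Balancing the two terms in (26) gives $s$ of order $n^{1/(a+1)}$. The time is then $O^*(n^{1+0.626/(a+1)})$, while a single pass over $s$ explicit features takes order $n^{1+1/(a+1)}$.

## VII. Incorporating the Gaussian Kernel

After scaling the inputs by the bandwidth, the Gaussian kernel is $\kappa(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|^2/2)$.

*Proposition 2:* Let $0<\zeta\le1/2$ and $\Delta\ge2$. There is a $(q,m,p)$-kernel $\kappa'$ with $\kappa'(\mathbf x,\mathbf x)\le1$ and $|\kappa-\kappa'|\le\zeta$:

(a) on any cube of side $\Delta$, with $q=1$, $m=O(d\log\Delta)$ and $p=O(\log(m/\zeta))$;

(b) on any ball of radius $\Delta$, with $q,m=O(\Delta^2+\log(1/\zeta))$ and $p=d$.

*Proof:* For (b), center the ball at the origin and truncate the series

$$e^{-\|\mathbf x\|^2/2}e^{-\|\mathbf x'\|^2/2}\sum_j\langle\mathbf x,\mathbf x'\rangle^j/j!$$

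at degree $m$. The error is at most $\sum_{j>m}\Delta^{2j}/j!\le\zeta$. Shorter products are padded with constant factors.

For (a), put $\ell=1+\lceil2\log_2\Delta\rceil$, $\eta=\zeta/(4d\ell)$, $L=\sqrt{2\ln(1/\eta)}$ and $h=\pi/(2L)$. Poisson summation gives

$$\frac h{\sqrt{2\pi}}\sum_{j\in\mathbb Z}e^{-(jh)^2/2}\cos(jhu)=\sum_{j\in\mathbb Z}e^{-(u+4Lj)^2/2}.$$

For $|u|\le2L$, the terms with $j\ne0$ on the right sum to at most $2\sum_{j\ge1}\eta^{4j^2}\le\eta$. Let $S(u)$ be the left side restricted to $|j|\le\lceil L/h\rceil$. By the Gaussian tail bound, the omitted terms contribute at most $e^{-L^2/2}=\eta$.

Define $\vartheta(u)=S(u)/S(0)$. Then $|\vartheta|\le1$ everywhere. Since $|S(0)-1|\le2\eta$,

$$|\vartheta(u)-e^{-u^2/2}|\le4\eta\quad\text{for }|u|\le2L.\tag{27}$$

The function $\vartheta$ has nonnegative cosine coefficients. So $\vartheta(x-x')$ is an inner product of unit vectors of sines and cosines, of dimension $O(L^2)$.

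Let $\sigma_j=2^{j/2}$ for $1\le j<\ell$ and $\sigma_\ell=\sigma_{\ell-1}$. Then $\sum_j\sigma_j^{-2}=1$ and $\sigma_\ell\ge\Delta$. We claim that

$$\Big|\prod_{j=1}^\ell\vartheta(u/\sigma_j)-e^{-u^2/2}\Big|\le4\ell\eta\quad\text{for }|u|\le\Delta .$$

If $|u|/\sigma_1\le2L$, apply (27) to every factor. Otherwise some $j$ has $L\le|u|/\sigma_j\le2L$. That factor has magnitude at most $5\eta$, and $e^{-u^2/2}\le\eta$. The difference is then at most $6\eta\le4\ell\eta$. Taking the product over the $d$ coordinates proves (a). □

*Corollary 2:* Run the algorithms with $\kappa'$ on either domain of Proposition 2. The conclusions of Theorems 1–4 and Corollary 1, including unbiasedness, then hold for the Gaussian kernel up to additive errors. These errors are at most $\zeta$ times a fixed polynomial in $n,k,1/\delta,1/\lambda,C,\sigma$ and the norms occurring in the statements. The running time depends on $\zeta$ only through a power of $\log(1/\zeta)$.

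*Proof:* Primes denote quantities formed with $\kappa'$, and $k$ bounds the number of landmarks. Changing the choice of $\mathbf M'$ rotates $\mathbf f'$ and $\hat{\mathbf f}$ together. We may therefore take $\mathbf M$ and $\mathbf M'$ to be symmetric inverse square roots. For $\mathbf A,\mathbf A'\succeq\delta\mathbf I$,

$$\|\mathbf A^{-1/2}-\mathbf A'^{-1/2}\|\le\|\mathbf A-\mathbf A'\|/(2\delta^{3/2}).$$

Hence $\|\mathbf f(\mathbf x)-\mathbf f'(\mathbf x)\|\le2(k/\delta)^{3/2}\zeta$ for every input and every landmark set. Entries of $\mathbf R$ and $\mathbf R'$, including the residuals, then differ by at most $5(k/\delta)^{3/2}\zeta$. Also $\|\mathbf K-\mathbf K'\|\le n\zeta$, so $|\tau_k-\tau_k'|\le n^2\zeta$ and $|s_\lambda(\mathbf K)-s_\lambda(\mathbf K')|\le n^2\zeta/\lambda$.

Substituting these estimates transfers Theorems 1 and 2. The proofs in Section VI use the kernel only through those two theorems, the effective dimension, and (25), which holds for every kernel. □

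Up to logarithmic factors, the cost per example in (16) is therefore $d^{2.252}(k/\varepsilon)^{0.626}$ for the Gaussian kernel. The ratio of the data diameter to the bandwidth enters only through its logarithm. When that ratio is polylogarithmic, or the kernel is polynomial of fixed degree, the cost is $d(k/\varepsilon)^{0.626}$.

## VIII. Related Methods

### A. Nyström Methods

Recursive leverage-score sampling [8] gives spectral guarantees of the type in (19) using about $nk$ kernel evaluations. Subsampled variants [23] avoid reading all the data when the regularization is strong, but that saving disappears as it weakens. FALKON [10] solves Nyström ridge regression with logarithmically many products by the $n\times k$ kernel block. Si *et al.* [11] accelerate that block by restricting the landmarks to a structured family. Theorem 1 allows arbitrary landmarks and never forms the block. Table I compares the leading costs.

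**TABLE I.** Leading term in $n$, omitting logarithms, factors in $d$, and setup independent of $n$

| Task | Earlier methods | This paper |
|---|---|---|
| One pass with $k$ landmarks | $nk$ [2], [10], [11] | $nk^{0.626}$ |
| Landmarks competing with rank $k$, on any data | at least $nk$ [8], [18] | $nk^{0.626}$ |
| Ridge regression at effective dimension $s$ | $ns$ [10], [23] | $ns^{0.626}$ |

### B. Random Features and Tensor Sketches

Random Fourier features [5] can be generated in time nearly linear in their number [6], [24]. Tensor sketches and sampling methods make the number of features depend on the effective dimension [12], [13]. These methods write out each feature vector.

Several of our ingredients come from elsewhere. The chains (5) are tensor-train random projections [25]. Left and right chains are used together for streaming tensor approximation in [26]. Formula (6) has the form of the tensor-train tangent-space projector [27], with random frames in place of orthonormal ones. Evaluating many polynomial values by rectangular matrix multiplication, as in (10), follows Nüsken and Ziegler [28].

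Refinement with independent sketches is the principle of the iterative Hessian sketch [29]. The random interpolation error in Lemma 1 is the pathwise conditioning formula for Gaussian processes [30]. What we add is the combination of the variance bound (4) with refinement on the landmarks, which makes the error relative to the Nyström residual at each input.

### C. Fast Kernel Summation and Lower Bounds

The fast Gauss transform [31] has cost exponential in the dimension. High-dimensional methods based on density estimation treat nonnegative coefficient vectors [32], or assume that the entries of the kernel matrix have a small sum [33]. Nyström coefficients have both signs and can be very large, so those guarantees do not imply (14).

Our results are consistent with the known lower bounds. The bound of [14] concerns algorithms that only read matrix entries, whereas we use the coordinates of the inputs. The barrier of [34] concerns explicit low-rank factors, whereas ours are implicit. The conditional hardness results of [35] concern high-precision computation with the full kernel, whereas our error scales with the Nyström residual.

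## IX. Conclusion

For Gaussian and polynomial kernels, the rank of a linearization need not be paid in full on every example. Up to logarithms and factors polynomial in the dimension and degree, any $k$ landmarks can be used at a batch cost of $k^{0.626}$ per example. Near-optimal landmarks can be found at the same cost per example. The exponent is inherited from matrix multiplication. It is about $0.904$ with Strassen's algorithm and would approach $1/2$ if square matrices could be multiplied in nearly quadratic time.

We have not proved a matching lower bound or analyzed floating-point stability. Because of the $k^2$ term in (16), the method does not accelerate isolated predictions or solvers that update one example at a time. Removing that term and lowering the dependence on $d$ are the main steps toward a practical version.
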